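# A Short Proof of the Sphere-Packing Bound for Maximal Error Exponent for Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the sphere-packing bound of Nazari, Pradhan and Anastasopoulos on the maximal error probability of a two-user discrete memoryless multiple-access channel. The exponent, including its four-valued time-sharing variable, and the constants are unchanged. As in the original proof, the blocklength must be sufficiently large; our threshold depends only on the rate margin and the alphabet sizes. Expurgation and wringing are replaced by a single reweighting of each codebook, which keeps the users exactly independent.

## 1 Introduction

How small can the error probability of a multiple-access code be at given rates? We consider this question for a two-user discrete memoryless multiple-access channel (DM-MAC), that is, a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ between finite alphabets, acting on blocks by

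$$W^n(\mathbf z|\mathbf x,\mathbf y)\triangleq\prod_{t=1}^n W(z_t|x_t,y_t).$$

Its capacity region is described by the inequalities

$$R_X\le I(X\wedge Z|Y,Q),\qquad R_Y\le I(Y\wedge Z|X,Q),\qquad R_X+R_Y\le I(XY\wedge Z|Q),\tag{1}$$

where $X$ and $Y$ are independent given the time-sharing variable $Q$.

Haroutunian [1] bounded the error probability from below by comparing $W$ with a test channel on which the code must fail. His bound allows dependent inputs. Nazari, Pradhan and Anastasopoulos [2, Theorem 2] brought the conditional independence in (1) into the exponent, for the maximal error probability. They later treated the average error probability. In [3] the test channels are constrained by mutual informations not conditioned on $Q$, and [4] gives an exponent that vanishes outside the capacity region.

The proof in [2] follows the strong converses of Dueck [5] and Ahlswede [6]. It keeps the well-decoded codeword pairs of a dominant joint type, which makes the inputs dependent. Wringing and Pinsker's inequality restore approximate independence. Augustin's converse is then applied to the rows and columns of what remains, and continuity arguments remove the approximations. Kosut [7] has since given a more efficient form of wringing.

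In this paper, we prove the theorem of [2] without any of these steps. We weight each codeword by a small power of its probability under a best-fitting product distribution. This costs little rate, and the optimality of the fit says directly that the weighted codebook obeys Chernoff bounds (Lemma 2). The only outside facts needed are the inequalities of Jensen and Hölder, convexity and data processing for information measures, separation of a point from a convex set, and Carathéodory's theorem.

Several ideas come from earlier work. Treating the codebooks separately in order to avoid wringing appears in Tan's converses for the Gaussian MAC (see [8]), and in related form in Han and Yagi [9]. Closest to our approach, Yavas and Tan [10] partition each codebook of a DM-MAC into cells with sub-Gaussian projections, to obtain second-order converses for a class of channels. Austin [11] and Eldan [12] show in general settings that a measure splits, at small entropy cost, into concentrated or weakly correlated pieces. Lemma 2 is in the same spirit, and its conclusion has the form of a Brascamp–Lieb inequality [13]. The information-density argument is of the Wolfowitz type, used for the MAC by Han [14]. The final change of measure is the standard one from [15], also used in [2]. Our contribution is the one-step construction in Lemma 2 and the resulting proof.

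Section 2 fixes notation. Section 3 states a strong converse and a lemma on test channels, and deduces the bound from them. Both are proved in the Appendix.

## 2 Preliminaries

Logarithms are natural, $h$ is the binary entropy function, and $\mathsf E$ denotes expectation. For a channel $V:\mathcal X\times\mathcal Y\to\mathcal Z$ and a distribution $P$ on $\mathcal X\times\mathcal Y$, let

$$D(V\|W|P)\triangleq\sum_{x,y:\,P(x,y)>0}P(x,y)\,D\big(V(\cdot|x,y)\,\|\,W(\cdot|x,y)\big).$$

An $(n,M,N)$ code consists of codewords $\mathbf u_1,\dots,\mathbf u_M\in\mathcal X^n$ and $\mathbf v_1,\dots,\mathbf v_N\in\mathcal Y^n$, not necessarily distinct, and pairwise disjoint decoding sets $D_{ij}\subset\mathcal Z^n$. Its maximal and average error probabilities, $P_e^m$ and $P_e^a$, are the maximum and the mean of $W^n(D_{ij}^c|\mathbf u_i,\mathbf v_j)$ over all $(i,j)$.

**Definition 1** ([2]). *Let $C_V(P)$ be the closure of the set of rate pairs that satisfy (1) for some distribution $\pi(s)p(x|s)q(y|s)V(z|x,y)$ of $(Q,X,Y,Z)$, where $s\in\{1,2,3,4\}$ and the $XY$-marginal is $P$. The sphere-packing exponent is*

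$$E_{sp}=E_{sp}(R_X,R_Y,W)\triangleq\sup_P\ \inf_{V:\,(R_X,R_Y)\notin C_V(P)}D(V\|W|P).\tag{2}$$

We write $\sup$ and $\inf$ for the $\max$ and $\min$ of [2], since attainment is not needed, and take $\inf\varnothing=\infty$.

To handle the three constraints together, put

$$(R_1,R_2,R_3)\triangleq(R_X,\ R_Y,\ R_X+R_Y).$$

For $k=1,2,3$, let $I_k(p,q,V)$ denote $I(X\wedge Z|Y)$, $I(Y\wedge Z|X)$ and $I(XY\wedge Z)$, respectively, under $p(x)q(y)V(z|x,y)$. Each is continuous and convex in $V$.

Finally, given $\delta>0$, set

$$K\triangleq|\mathcal Z|+1+\log(|\mathcal X||\mathcal Y|),\qquad \eta\triangleq\min\Big\{1,\frac{\delta}{2K}\Big\}.$$

## 3 Main result

We need two intermediate results. The first is a strong converse for suitably weighted messages and time-varying channels.

**Theorem 1.** *Let $R_X,R_Y,\delta>0$, and consider an $(n,M,N)$ code with*

$$\frac1n\log M\ge R_X+\delta,\qquad \frac1n\log N\ge R_Y+\delta.\tag{3}$$

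*There are distributions $\mu,\nu$ on the two message sets, satisfying*

$$\mu(i)\le\frac{|\mathcal X|^{n\eta}}M,\qquad \nu(j)\le\frac{|\mathcal Y|^{n\eta}}N,\tag{4}$$

*with the following property. Let $p_t$ and $q_t$ be the distributions of the $t$-th codeword symbols under $\mu$ and $\nu$. If channels $V_1,\dots,V_n$ satisfy*

$$\frac1n\sum_{t=1}^nI_k(p_t,q_t,V_t)\le R_k\tag{5}$$

*for some $k\in\{1,2,3\}$, then the probability of correct decoding over $V^n\triangleq V_1\times\dots\times V_n$ satisfies*

$$P_c\triangleq\sum_{i,j}\mu(i)\nu(j)\,V^n(D_{ij}|\mathbf u_i,\mathbf v_j)\le e^{-n\eta^2\delta/4}.\tag{6}$$

The second supplies the test channels.

**Lemma 1.** *Let $R_X,R_Y>0$ and suppose $E_{sp}<\infty$. For any distributions $p_1,\dots,p_n$ on $\mathcal X$ and $q_1,\dots,q_n$ on $\mathcal Y$, there are $k\in\{1,2,3\}$ and channels $V_1,\dots,V_n$ satisfying (5) and*

$$\frac1n\sum_{t=1}^nD(V_t\|W|p_t\times q_t)\le E_{sp}.\tag{7}$$

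**Theorem 2** (Sphere-Packing Bound). *For every $\delta>0$ there is an $n_0=n_0(\delta,|\mathcal X|,|\mathcal Y|,|\mathcal Z|)$ with the following property. For every DM-MAC $W$, all $R_X,R_Y>0$ and all $n\ge n_0$, every $(n,M,N)$ code satisfying (3) has*

$$P_e^m\ge\frac12\exp\big(-nE_{sp}(R_X,R_Y,W)(1+\delta)\big).\tag{8}$$

*Proof.* We may assume $E_{sp}<\infty$. Take $\mu,\nu,p_t,q_t$ from Theorem 1, and then $V_1,\dots,V_n$ from Lemma 1. Draw the messages from $\mu\times\nu$, and let

$$P_e\triangleq\sum_{i,j}\mu(i)\nu(j)\,W^n(D_{ij}^c|\mathbf u_i,\mathbf v_j)\le P_e^m.$$

Compare the joint law of messages and output under $V^n$ with that under $W^n$. The inputs at time $t$ have law $p_t\times q_t$, so the divergence between these laws is $\sum_tD(V_t\|W|p_t\times q_t)$. By (7) and data processing applied to the error event,

$$nE_{sp}\ \ge\ (1-P_c)\log\frac{1-P_c}{P_e}+P_c\log\frac{P_c}{1-P_e}\ \ge\ (1-P_c)\log\frac1{P_e}-h(P_c).$$

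By (6), there is an $n_0$ depending only on $\delta$ and the alphabet sizes such that, for $n\ge n_0$,

$$\frac1{1-P_c}\le1+\delta,\qquad \frac{h(P_c)}{1-P_c}\le\log2.$$

Hence $\log(1/P_e)\le nE_{sp}(1+\delta)+\log2$, which gives (8). $\square$

**Remark 1.** In [2], the condition that $n$ be large appears in the proof but not in the statement. It cannot be dropped. Give each user a separate binary symmetric channel with crossover probability $0.1$, whose capacity is below $0.37$ nats. Take $R_X=R_Y=0.5$ and $\delta=0.1$, so that $E_{sp}=0$. Uncoded transmission with $n=1$ satisfies (3), yet $P_e^m=0.19<1/2$.

**Remark 2.** Lemma 1 is needed only because $Q$ is limited to four values. Otherwise one could take $Q$ uniform on $\{1,\dots,n\}$ and use one nearly optimal channel from (2) at all times. In [2], $Q$ is reduced to four values by an appeal to Carathéodory's theorem with the $XY$-marginal held fixed. This is not possible in general: the uniform distribution on the diagonal of a $5\times5$ alphabet is a mixture of five product distributions but not of four. The proof of Lemma 1 lets the marginal change, and so obtains the exponent exactly as defined in [2].

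**Remark 3.** By (4), $P_e\le(|\mathcal X||\mathcal Y|)^{n\eta}P_e^a\le e^{n\delta/2}P_e^a$. Under the hypotheses of Theorem 2, the same proof therefore gives

$$P_e^a\ge\tfrac12\exp\big(-nE_{sp}(1+\delta)-n\delta/2\big).$$

## 4 Appendix

The proof of Theorem 1 rests on the following property of an arbitrary codebook.

**Lemma 2.** *For any $\mathbf u_1,\dots,\mathbf u_M\in\mathcal X^n$ and any $\eta>0$, there is a distribution $\mu$ on $\{1,\dots,M\}$ with $\mu(i)\le|\mathcal X|^{n\eta}/M$ such that the codeword $(X_1,\dots,X_n)$ of a message drawn from $\mu$ satisfies*

$$\mathsf E\prod_{t=1}^ng_t(X_t)^\eta\le\prod_{t=1}^n\big(\mathsf E\,g_t(X_t)\big)^\eta\tag{9}$$

*for all positive functions $g_1,\dots,g_n$ on $\mathcal X$.*

*Proof.* By compactness, choose distributions $p_1,\dots,p_n$ on $\mathcal X$ that maximize

$$\Phi\triangleq\sum_{i=1}^M\prod_{t=1}^np_t(u_{it})^\eta,\qquad\text{and put}\qquad\mu(i)\triangleq\frac1\Phi\prod_{t=1}^np_t(u_{it})^\eta.$$

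Comparison with uniform distributions gives $\Phi\ge M|\mathcal X|^{-n\eta}$, which proves the bound on $\mu(i)$.

Replacing every $p_t$ by $p_tg_t/\sum_xp_t(x)g_t(x)$ cannot increase $\Phi$. After division by $\Phi$, this statement reads

$$\mathsf E\prod_tg_t(X_t)^\eta\le\prod_t\Big(\sum_xp_t(x)g_t(x)\Big)^\eta.\tag{10}$$

It remains to see that $X_t$ has law $p_t$. In (10), take $g_t=1+s\mathbf 1_{\{x\}}$ with $|s|<1$, and all other functions equal to $1$. Equality holds at $s=0$, so the two sides have the same derivative there. Thus $\Pr(X_t=x)=p_t(x)$. $\square$

*Proof of Theorem 1.* Apply Lemma 2 to each codebook to obtain $\mu$ and $\nu$ satisfying (4). Draw the messages from $\mu\times\nu$, and let $X^n,Y^n$ be their codewords and $Z^n$ the output of $V^n$.

First, (9) extends to the triple. For positive functions $g_t(x,y,z)$, put

$$g_t'(x,y)\triangleq\sum_zV_t(z|x,y)g_t(x,y,z),\qquad g_t''(y)\triangleq\sum_xp_t(x)g_t'(x,y).$$

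Then

$$\mathsf E\prod_tg_t(X_t,Y_t,Z_t)^\eta\le\mathsf E\prod_tg_t'(X_t,Y_t)^\eta\le\mathsf E\prod_tg_t''(Y_t)^\eta\le\prod_t\big(\mathsf E\,g_t(X_t,Y_t,Z_t)\big)^\eta.\tag{11}$$

The first step uses the independence of the outputs given the inputs, and Jensen's inequality with $\eta\le1$. The second is (9) for $X^n$ with $Y^n$ fixed, which is valid because the two are independent. The third is (9) for $Y^n$.

Next, according as $k=1,2,3$ in (5), define $r_t(z|x,y)$ to be

$$\sum_{x'}p_t(x')V_t(z|x',y),\qquad\sum_{y'}q_t(y')V_t(z|x,y'),\qquad\sum_{x',y'}p_t(x')q_t(y')V_t(z|x',y').$$

Put $\ell_t\triangleq V_t/r_t$ on the support of $(X_t,Y_t,Z_t)$, and $\ell_t\triangleq1$ elsewhere. Let $L\triangleq\prod_t\ell_t(X_t,Y_t,Z_t)$, and let $A$ be the event of correct decoding. We bound two moments of $L$.

*A positive moment.* With all functions evaluated at $(X_t,Y_t,Z_t)$, we have

$$\mathsf E\log\ell_t=I_k(p_t,q_t,V_t),\qquad \mathsf E\,\ell_t^{-1}\le1,\qquad \mathsf E\,\ell_t\le\mathsf E\,r_t^{-1}\le|\mathcal Z|.$$

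The last inequality holds because $r_t$ is the law of $Z_t$ given $Y_t$, given $X_t$, or unconditionally. For real $b$, the exponential series gives $e^{\eta b}\le1+\eta b+\eta^2(e^b+e^{-b})$. Taking $b=\log\ell_t$,

$$\mathsf E\,\ell_t^\eta\le\exp\big(\eta I_k(p_t,q_t,V_t)+\eta^2(|\mathcal Z|+1)\big).$$

Now (11) with $g_t=\ell_t^\eta$, together with (5), yields

$$\mathsf E\,L^{\eta^2}\le\exp\Big(n\eta^2\big[R_k+\eta(|\mathcal Z|+1)\big]\Big).\tag{12}$$

*A negative moment.* With $r^n\triangleq r_1\times\dots\times r_n$,

$$\mathsf E\big[\mathbf 1_AL^{-1}\big]\le\sum_{i,j}\mu(i)\nu(j)\,r^n(D_{ij}|\mathbf u_i,\mathbf v_j).$$

If $k=1$, then $r^n(\cdot|\mathbf u_i,\mathbf v_j)$ does not depend on $i$. The decoding sets are disjoint, so the sum is at most $\max_i\mu(i)$. In the same way, it is at most $\max_j\nu(j)$ if $k=2$, and at most $\max_{i,j}\mu(i)\nu(j)$ if $k=3$. In every case, (3) and (4) give

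$$\mathsf E\big[\mathbf 1_AL^{-1}\big]\le\exp\Big(-n\big[R_k+\delta-\eta\log(|\mathcal X||\mathcal Y|)\big]\Big).\tag{13}$$

Hölder's inequality combines (12) and (13) into

$$P_c\le\Big(\mathsf E\,L^{\eta^2}\Big)^{\frac1{1+\eta^2}}\Big(\mathsf E\big[\mathbf 1_AL^{-1}\big]\Big)^{\frac{\eta^2}{1+\eta^2}}\le\exp\Big(-\frac{n\eta^2(\delta-\eta K)}{1+\eta^2}\Big).$$

Since $\eta K\le\delta/2$ and $\eta\le1$, this proves (6). $\square$

*Proof of Lemma 1.* Write

$$a_{k,t}(V)\triangleq I_k(p_t,q_t,V)-R_k,\qquad b_t(V)\triangleq D(V\|W|p_t\times q_t)-E_{sp}.$$

Let $\mathcal V_t$ be the set of channels with $b_t(V)<\infty$. These are the channels that vanish wherever $p_t(x)q_t(y)>0$ and $W(z|x,y)=0$. Thus $\mathcal V_t$ is nonempty, compact and convex, and $a_{k,t}$ and $b_t$ are continuous and convex on it.

Suppose the lemma fails. Then, for each $k$, the closed convex set

$$S_k\triangleq\Big\{(a,b)\in\mathbb R^2:\ a\ge\frac1n\sum_ta_{k,t}(V_t),\ \ b\ge\frac1n\sum_tb_t(V_t)\ \text{ for some }V_t\in\mathcal V_t\Big\}$$

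misses the origin. Hence there are $\alpha_k,\beta_k$ with $\alpha_ka+\beta_kb\ge1$ on $S_k$. Both are nonnegative, since $S_k$ is closed under increasing either coordinate. Define

$$\phi_k(t)\triangleq\min_{V\in\mathcal V_t}\big[\alpha_ka_{k,t}(V)+\beta_kb_t(V)\big].$$

Choosing a minimizer at each $t$ shows that $\frac1n\sum_t\phi_k(t)\ge1$.

Apply Carathéodory's theorem to the points $(\phi_1(t),\phi_2(t),\phi_3(t))\in\mathbb R^3$. It gives a distribution $\pi$, supported on at most four times, such that

$$\sum_t\pi(t)\phi_k(t)\ge1,\qquad k=1,2,3.\tag{14}$$

Let $P\triangleq\sum_t\pi(t)\,p_t\times q_t$, and choose $\gamma>0$ with $\gamma\beta_k<1$ for all $k$. By (2), some channel $V$ has $(R_X,R_Y)\notin C_V(P)$ and $D(V\|W|P)\le E_{sp}+\gamma$. The second condition says that $\sum_t\pi(t)b_t(V)\le\gamma$, where sums run over the support of $\pi$. In particular, $V\in\mathcal V_t$ on that support.

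The distribution $\pi(t)p_t(x)q_t(y)V(z|x,y)$ is admissible in Definition 1, so it must violate one of the inequalities (1). That is, $\sum_t\pi(t)a_{k,t}(V)<0$ for some $k$. For this $k$,

$$\sum_t\pi(t)\phi_k(t)\le\alpha_k\sum_t\pi(t)a_{k,t}(V)+\beta_k\sum_t\pi(t)b_t(V)\le\beta_k\gamma<1,$$

contradicting (14). $\square$
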